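# Limits of Funnel-based Control for Reach-Avoid-Stay Specifications: A Sharp Width Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funnel controllers can enforce reach-avoid-stay specifications by adding bumps, called circumvent functions, to the funnel boundaries. This paper determines when the number of bumps per coordinate can be kept independent of the state dimension $n$. The state space is a box, the unsafe region is a union of $N$ convex sets, and the profile of each bump is free. The task is assumed to admit an obstacle-free funnel that occupies at least a fraction $w$ of every coordinate range. For each fixed $N$, a bound independent of $n$ exists if and only if $w>1/4$. For fixed $w<1/4$, one convex set can force $2^{\Omega(n)}$ bumps. For fixed $w\in(1/4,1/2)$, at most $(4N)^{O(N)}$ bumps are needed in any dimension, and $2^{\Omega(N)}$ can be necessary once $n\ge N/2$. If funnels may be arbitrarily thin, the worst case for one convex set is $\Theta(2^n)$, and ellipsoids arbitrarily close to a ball attain this order. All lower bounds hold for the total variation of every safe trajectory, whichever controller produces it.

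## I. Introduction

A reach-avoid-stay (RAS) specification requires a system to arrive at a target without entering an unsafe region or leaving its state space. Synthesis methods that discretize the state space have a cost that grows exponentially with its dimension. Funnel-based control [1] is an attractive alternative, since it confines each coordinate to a time-varying interval by a feedback law in closed form.

Das and Jagtap [2] brought obstacle avoidance into this framework. They begin with a funnel that shrinks toward the target. When the trajectory meets a convex unsafe set, they insert a bump, the *circumvent function*, in one coordinate. This step is repeated, and the final guarantee is conditional on termination. Later work on spatiotemporal tubes [3] obtains the boundaries by optimization, subject to a minimum width. Neither work bounds how complicated the boundaries must be.

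Motion planning in high dimension is known to be hard [4]. Boolean constraints, which correspond to box obstacles, can force exponentially long paths [5], but such constructions let the number of obstacles grow with the dimension. Work on a polytope with one convex set removed [6], and on complements of several convex sets [7], describes convex hulls, isolated points and coverings by flats. These results leave open whether a few convex obstacles and a wide safe passage guarantee a simple funnel.

This paper shows that the answer changes at a width of exactly one quarter of the coordinate range. Let $Q(n,N,w)$ be the worst-case number of bumps per boundary, over tasks in an $n$-dimensional box with $N$ convex unsafe sets that admit a safe funnel of relative width $w$. Section II gives the precise definitions. We prove the following bounds.

| Width | Unsafe sets | Lower bound | Upper bound |
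|---|---|---|---|
| arbitrarily small | one | $\Omega(2^n)$, by an ellipsoid | $2^{n+1}$ |
| fixed $w<1/4$ | any $N\ge1$ | $2^{\Omega(n)}$ | $2w^{-n}$ |
| $w=1/4$ | one | $\Omega(\sqrt n)$ | $4n$ |
| $1/4+\varepsilon$, small $\varepsilon>0$ | one | $\Omega(1/\varepsilon)$ if $n\ge\varepsilon^{-2}$ | $2+1/(2\varepsilon)$ |
| fixed $w\in(1/4,1/2)$ | $N$ | $2^{\Omega(N)}$ if $n\ge N/2$ | $(4N)^{O(N)}$ |

For one obstacle, the threshold arguments adapt the Gilbert–Varshamov and Plotkin bounds [8], and the hard instances resemble circuit codes [9]. The main difficulty is to show that the threshold stays at $1/4$ for every $N$. The closest results known to us [10], [11] concern families of $N$-tuples of vectors that are compared position by position. Here, two safe regions may be separated by any combination of their constraints, and these may act on unrelated coordinates. We handle this with Lewis weights [12], [13] and a localization step in the spirit of Eldan [14].

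## II. Preliminaries and Problem Formulation

### A. Notations

We write $[a;b]$ for an interval of integers, $\|\cdot\|$ for the Euclidean or Hilbert norm, and $r_+=\max(r,0)$. The total variation of a scalar function is $\mathrm{Var}$, and $H$ is the binary entropy. A *$w$-box* is a set $B(c,w)=c+(-w,w)^n$.

### B. System Definition

As in [2], the plant is $\dot x=f(x)+g(x)u$, with $f,g$ locally Lipschitz and $gg^T$ positive definite. The state space is a box, which we scale to $\mathbf X=[-1,1]^n$. Our bounds are geometric and do not depend on $f$ or $g$.

### C. Problem Formulation

A *task* consists of an initial state $x_0$, a compact connected target $\mathbf T\subset\mathbf X$, and a union $\mathbf U$ of at most $N$ compact convex subsets of $\mathbf X$. A *safe trajectory* is a continuous curve in $\mathbf X\setminus\mathbf U$ from $x_0$ to $\mathbf T$.

A *funnel* is a family of nonempty boxes $\Gamma(t)=\prod_k(\gamma_{k,L}(t),\gamma_{k,U}(t))$, $t\ge0$, with continuous boundaries. It is *safe* if $x_0\in\Gamma(0)$, $\Gamma(t)\subset\mathbf X\setminus\mathbf U$ for all $t$, and $\Gamma(t)\subset\mathbf T$ for all large $t$. It has *width* $w$ if $\gamma_{k,U}-\gamma_{k,L}\ge2w$ throughout. A task is *$w$-feasible* if it admits a safe funnel of width $w$.

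A *circumvent function* is a continuous map $\beta:[0,\infty)\to[-1,1]$ that is first nondecreasing, then nonincreasing, and eventually equal to $-1$. A funnel has *order* $q$ if, for every $k$,

$$
\begin{aligned}
\gamma_{k,L}&=\max(\rho_{k,L},\beta_{k,1},\dots,\beta_{k,q}),\\
\gamma_{k,U}&=\min(\rho_{k,U},-\beta'_{k,1},\dots,-\beta'_{k,q}).
\end{aligned}\tag{1}
$$

Here the $\beta$ and $\beta'$ are circumvent functions. The functions $\rho_{k,L}$ and $-\rho_{k,U}$ are continuous and nondecreasing, with values in $[-1,1]$.

**Problem II.1.** Estimate the following suprema over all $w$-feasible tasks:

- $Q(n,N,w)$, the supremum of the least order of a safe funnel of any width;
- $V(n,N,w)$, the supremum of $\inf_x\max_k\mathrm{Var}(x_k)$, where $x$ ranges over safe trajectories.

The variation of a maximum or minimum is at most the sum of the variations. Hence each boundary in (1) has variation at most $4q+2$. In a safe funnel, the curve that starts at $x_0$ and keeps its relative position in each interval is a safe trajectory. Therefore

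$$V(n,N,w)\le4Q(n,N,w)+2.\tag{2}$$

We prove lower bounds on $V$ and upper bounds on $Q$. Note that $V$ is nondecreasing in $n$, since an unconstrained coordinate can be appended to any task.

**Remark II.2.** The lower bounds on $V$ also apply to the smoothed, adaptively updated funnels of [2], and to any other design. Under a speed limit $|\dot x_k|\le s$, the worst-case completion time is at least $V/s$. The upper bounds are existence results, and they allow any bump profile, whereas [2] fixes one formula.

All upper bounds come from a packing problem. An *$(N,w)$-cell* is a set

$$\{y\in\mathbf X:\ \nu^l\cdot y>b_l,\ l\in[1;N]\},\qquad \nu^l\neq0,$$

that contains a $w$-box.

**Lemma II.3.** Suppose that among any $M+1$ $(N,w)$-cells, two intersect. Then every $w$-feasible task has a safe funnel of order at most $2M$ with smooth boundaries. If two of the cells always share an $\eta$-box, where $0<\eta<w$, this funnel can be given width $\eta$.

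*Proof.* Take a safe funnel of width $w$ and a time $t^*$ with $\Gamma(t^*)\subset\mathbf T$. Separating $\Gamma(t)$ from each unsafe set gives a cell $C(t)$ with $\Gamma(t)\subset C(t)\subset\mathbf X\setminus\mathbf U$.

Call two cells adjacent if they intersect or, for the second claim, if they share an $\eta$-box. Cells at nearby times are adjacent, so there is a shortest chain $C_1=C(0),\dots,C_\ell=C(t^*)$. Its odd-numbered members are pairwise nonadjacent, and thus $\ell\le2M$.

Choose $\eta$-boxes with $x_0\in B_0\subset\Gamma(0)$, $B_a\subset C_a\cap C_{a+1}$ for $0<a<\ell$, and $B_\ell\subset\Gamma(t^*)$. For the first claim, a sufficiently small $\eta$ works because cells are relatively open in $\mathbf X$. During $[a-1,a]$, translate $B_{a-1}$ to $B_a$ along a segment, using a smooth monotone time scale that is flat at both ends. The box stays in the convex set $C_a$. After time $\ell$, keep it at rest.

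Each lower boundary is $L$-Lipschitz for some $L>0$ and is monotone on each $[a-1,a]$. Continue such a piece downward on both sides, with slopes $\pm L$, until it reaches $-1$. This gives a circumvent function that lies below the boundary. The final constant piece, continued to the left, gives $\rho_{k,L}$. The maximum of these functions is the boundary. Upper boundaries are treated symmetrically. ∎

## III. Bounds for a Single Unsafe Set

In this section, we turn a sequence of sign vectors into a convex obstacle. We then choose the sequence according to the width.

### A. Design of the Unsafe Set

Let $n\ge2$, $0<w<1/2$, and $v^0,\dots,v^M\in\{\pm1\}^n$. For $a\in[1;M]$ and $k\in[1;n]$, define

$$p^{a,k}=(v^a_1,\dots,v^a_{k-1},0,v^{a-1}_{k+1},\dots,v^{a-1}_n).$$

Put $h=(1-2w)(n-1)$, and consider the task

$$
\begin{gathered}
\mathbf U=\{y\in\mathbf X:\ p^{a,k}\cdot y\le h\text{ for all }a,k\},\\
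x_0=(1-w)v^0,\qquad \mathbf T=\overline{B((1-w)v^M,w)}.
\end{gathered}\tag{3}
$$

Let $R_a=\{y\in\mathbf X:p^{a,k}\cdot y\ge h\text{ for some }k\}$. Write $\mathrm{opp}(p,p')$ for the number of indices $i$ with $p_ip'_i=-1$.

**Lemma III.1.** Task (3) is $w$-feasible. Suppose further that

$$\mathrm{opp}(p^{a,k},p^{b,l})\ge2wn\quad\text{for all }k,l\text{ and }b\ge a+2.\tag{4}$$

Then $R_a$ and $R_b$ are at $\ell_1$-distance at least $4w$ for $b\ge a+2$, and every safe trajectory visits $R_1,\dots,R_M$ at nondecreasing times.

*Proof.* Move the center of a $w$-box from $(1-w)v^{a-1}$ to $(1-w)v^a$, changing coordinates $1,\dots,n$ in turn. While coordinate $k$ changes, $p^{a,k}\cdot y>h$ throughout the box. This proves feasibility.

Let $p,p'$ be a pair as in (4), and let $y,y'\in\mathbf X$ satisfy $p\cdot y\ge h$ and $p'\cdot y'\ge h$. Then

$$2h\le\|p+p'\|_1+\|y-y'\|_1\le2(n-1)-4wn+\|y-y'\|_1,$$

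so $\|y-y'\|_1\ge4w$.

The sets $R_a$ cover $\mathbf X\setminus\mathbf U$, with $x_0\in R_1$ and $\mathbf T\subset R_M$. For $1<a<M$, the closed sets $\bigcup_{b<a}R_b$ and $\bigcup_{b>a}R_b$ are disjoint. By connectedness, a safe trajectory meets $R_a$ no later than it meets the second of them. ∎

### B. Widths below One Quarter

**Theorem III.2.** For fixed $w\in(0,1/4)$ and $n\to\infty$,

$$V(n,1,w)\ge2^{(1-H(2w)-o(1))n}.$$

Moreover, $Q(n,N,w)\le2w^{-n}$ for all $n$ and $N$.

*Proof.* Choose the $v^a$ independently and uniformly. For $b\ge a+2$, let $A_{ab}$ be the event that (4) fails for some $k,l$. The coordinatewise products of $p^{a,k}$ and $p^{b,l}$ include $n-2$ independent uniform signs. The entropy bound for binomial tails gives, for large $n$,

$$\Pr(A_{ab})\le\pi:=n^2\,2^{-(n-2)\left(1-H\left(\frac{2wn}{n-2}\right)\right)}.$$

Each event shares a vector with at most $6M$ events, itself included. By the Lovász local lemma [15], all the events can be avoided if $6\mathrm eM\pi\le1$. Take $M=\lfloor1/(6\mathrm e\pi)\rfloor$. Lemma III.1 then gives

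$$\sum_k\mathrm{Var}(x_k)\ge4w\lfloor(M-1)/2\rfloor$$

for every safe trajectory. Dividing by $n$ proves the lower bound.

Each cell occupies at least a fraction $w^n$ of the volume of $\mathbf X$. The upper bound follows from Lemma II.3. ∎

### C. Widths at and above One Quarter

**Theorem III.3.** Let $w=1/4+\varepsilon$ with $0\le\varepsilon<1/4$, and read $1/0$ as $\infty$. Then

$$V(n,1,w)\ge2^{-12}\min\Big(\sqrt n,\frac1\varepsilon\Big)-1,\qquad Q(n,1,w)\le\min\Big(4n,\ 2+\frac1{2\varepsilon}\Big).$$

*Proof.* We first construct a task, then bound its trajectories, and finally prove the upper bound.

**Step 1.** The lower bound is trivial unless $\min(\sqrt n/2,1/(8\varepsilon))\ge32$. Let $m\ge32$ be the largest power of two not exceeding this minimum. It suffices to prove $V\ge m/256$, and by monotonicity we may reduce the dimension to $n=4m(m-1)$.

Delete the constant column from the Sylvester–Hadamard matrix of order $m$. Any two rows then differ in $m/2$ positions. For $a\in[0;m-1]$, let $v^a$ consist of $4m$ consecutive copies of row $a$. On all copies but one, $p^{a,k}$ equals row $a$ or row $a-1$. For $b\ge a+2$, we thus have

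$$\mathrm{opp}(p^{a,k},p^{b,l})\ge(4m-2)\frac m2\ge(2+8\varepsilon)m(m-1)=2wn.$$

So (4) holds. Since $2w\ge1/2$, we also have $p^{a,k}\cdot p^{b,l}\le0$.

**Step 2.** Fix $s\in[0;m/32-1]$. Let $y^1,\dots,y^{16}$ be the visits of a safe trajectory to $R_{32s+1},R_{32s+3},\dots,R_{32s+31}$. Let $p^1,\dots,p^{16}$ be corresponding normals, so that $p^r\cdot y^r\ge h\ge3n/8$.

These normals have pairwise nonpositive inner products, so $\|\sum_rp^r\|\le4\sqrt n$. Hence $p^r\cdot y^1\le n/4$ for some $r$, which gives $\|y^r-y^1\|_1\ge n/8$. Summing over $s$ yields $\sum_k\mathrm{Var}(x_k)\ge mn/256$, as required.

**Step 3.** Now let $n$ be arbitrary, and consider two disjoint $(1,w)$-cells with $\|\nu\|_1=\|\nu'\|_1=1$. Each contains a $w$-box, so its offset is at most $1-2w$. Therefore $\min(\nu\cdot y,\nu'\cdot y)\le1-2w$ on $\mathbf X$. By the minimax theorem, there is $s\in[0,1]$ with

$$
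\begin{aligned}
1-2w&\ge\|s\nu+(1-s)\nu'\|_1\\
&=1-2\sum_{\nu_k\nu'_k<0}\min\big(s|\nu_k|,(1-s)|\nu'_k|\big)
\ \ge\ 1-\sum_{\nu_k\nu'_k<0}\sqrt{|\nu_k\nu'_k|}.
\end{aligned}
$$

Apply the Mazur map $\tilde\nu_k=\operatorname{sign}(\nu_k)\sqrt{|\nu_k|}$. It produces unit vectors satisfying

$$\tilde\nu\cdot\tilde\nu'\le1-2\sum_{\nu_k\nu'_k<0}\sqrt{|\nu_k\nu'_k|}\le-4\varepsilon.$$

For $M$ pairwise disjoint cells, summing these vectors gives $0\le M-4\varepsilon M(M-1)$, so $M\le1+1/(4\varepsilon)$. Also $M\le2n$, because $\mathbb R^n$ contains at most $2n$ unit vectors with pairwise nonpositive inner products [16]. Lemma II.3 completes the proof. ∎

## IV. Extension to Several Unsafe Sets

The last argument relies on each cell having a single normal. For general $N$, we instead construct a common point of two cells directly.

### A. Design of a Meeting Point

For $m\in[-1,1]$, define

$$\psi_m(z,z')=\frac{z+z'}2-\frac m2(1-zz').$$

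This function is symmetric and affine in each argument. Its values at the corners show that it maps $[-1,1]^2$ into $[-1,1]$. If $z'$ is random with mean $m$, then $\mathbb E\,\psi_m(z,z')=z(1+m^2)/2$. Hence

$$\big|\mathbb E\,\psi_m(z,z')-\tfrac34z\big|\le\tfrac14\qquad\text{for }|z|\le1.\tag{5}$$

The center of a $\frac14$-box in $\mathbf X$ has coordinates of the form $\frac34z$. Thus (5) supplies a point that lies in the closed box *on average*. To control its fluctuations along all normals of a cell at once, we use the following form of Lewis's theorem.

**Lemma IV.1** ([12]; see [13, Definition 2.2 and Corollary 3.4]). Let $E\subset\mathbb R^n$ be a subspace of dimension $d\ge1$. There are weights $\lambda_k\ge0$ and unit vectors $\theta_k\in\mathbb R^d$ such that

$$\sum_k\lambda_k\theta_k\theta_k^T=I,\qquad E=\{(\lambda_k\,\theta_k\cdot\xi)_{k\in[1;n]}:\xi\in\mathbb R^d\}.$$

Taking the trace gives $\sum_k\lambda_k=d$. If $\nu\in E$ corresponds to $\xi$, then $\xi\cdot Y=\sum_k\nu_k\,\theta_k\cdot Y$ for all $Y\in\mathbb R^d$. The choice $Y=\xi$ gives $\|\xi\|\le\|\nu\|_1$, and hence $|\nu_k|\le\lambda_k\|\nu\|_1$. Consequently, for every $\tau>0$,

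$$|\xi\cdot Y|\le\|\nu\|_1\Big(\tau+\sum_k\lambda_k\big(|\theta_k\cdot Y|-\tau\big)_+\Big).\tag{6}$$

**Lemma IV.2.** Let $w=1/4+\varepsilon$ with $0<\varepsilon\le1/4$, and let $M>2(4N)^{16640N/\varepsilon^4}$. In every dimension, among any $M$ $(N,w)$-cells there are two that share an $(\varepsilon/4)$-box.

*Proof.* The proof has four steps. We choose a distribution on the cells, define a meeting point for each pair, bound its fluctuations, and select a successful pair.

Let cell $i$ contain $B(c_i,w)$, and put $z_i=\frac43c_i\in\mathbf X$. Let $E_i$ be the span of its normals, with $\lambda_{ik},\theta_{ik}$ given by Lemma IV.1. Then $\sum_k\lambda_{ik}\le N$. A coordinate $k$ with $\lambda_{ik}=0$ for all $i$ is unconstrained in every cell, so we may delete it. Set

$$\tau=\varepsilon/8,\qquad\kappa=4\ln(4N)/\tau^2.$$

**Step 1.** In the Hilbert space $L^2(0,\infty)^{2n}$, define

$$\phi_i=\big(\mathbf 1_{[0,\lambda_{ik}]},\ z_{ik}\mathbf 1_{[0,\lambda_{ik}]}\big)_{k\in[1;n]}.$$

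Note that $\|\phi_i\|^2\le2N$. For $\Phi$ in this space and $a,m\in\mathbb R^n$, let

$$J_i=\|\phi_i-\Phi\|^2+\sum_ka_k^2(z_{ik}-m_k)^2+\sum_k\big(a_k-\sqrt{\lambda_{ik}}/\tau\big)^2,$$

and let $Z=\sum_i\mathrm e^{-\kappa J_i}$.

No $J_i$ increases when $\Phi$ is projected onto the convex hull of the $\phi_i$, $m$ onto $\mathbf X$, and each $a_k$ onto $[0,\sqrt N/\tau]$. Thus $Z$ attains its global maximum in this compact set. Fix such a maximizer, and put $\mu_i=\mathrm e^{-\kappa J_i}/Z$.

At $(\Phi,a,m)=0$, we have $J_i\le(2+\tau^{-2})N\le65N/\varepsilon^2$. Maximality therefore gives

$$\mu_i\le\frac1Z\le\frac{\mathrm e^{65\kappa N/\varepsilon^2}}M<\frac12.\tag{7}$$

Let $\mathbb E$ denote expectation over an index $j$ with law $\mu$. Stationarity in $a_k$ gives

$$\mathbb E\sqrt{\lambda_{jk}}=\tau a_k\big(1+\mathbb E(z_{jk}-m_k)^2\big).$$

The left side is positive, so $a_k>0$. Stationarity in $m_k$ now gives $m_k=\mathbb Ez_{jk}$. As $z_{jk}$ has variance at most one,

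$$\mathbb E\sqrt{\lambda_{jk}}\le2\tau a_k.\tag{8}$$

Put $F_j=(\phi_j,(a_kz_{jk})_k)$ and $\bar F=(\Phi,(a_km_k)_k)$. With $a$ fixed, $J_j$ is $\|F_j-\bar F\|^2$ plus a term independent of $\bar F$, and $\bar F$ can be varied freely. Shifting $\bar F$ by $\zeta/(2\kappa)$ cannot increase $Z$. Hence

$$\mathbb E\exp\langle\zeta,F_j-\bar F\rangle\le\exp\frac{\|\zeta\|^2}{4\kappa}\qquad\text{for all }\zeta.\tag{9}$$

The first-order terms in $\zeta$ show that $\mathbb EF_j=\bar F$.

**Step 2.** Define a point $y(i,j)=y(j,i)\in\mathbf X$ by

$$y_k(i,j)=\frac{\lambda_{ik}c_{ik}+\lambda_{jk}c_{jk}+a_k^2\,\psi_{m_k}(z_{ik},z_{jk})}{\lambda_{ik}+\lambda_{jk}+a_k^2}.$$

Fix $i$ and write $y=y(i,j)$. For a given $k$, put

$$\Lambda_k=\lambda_{ik}+a_k^2,\qquad\chi(z)=\frac{\lambda_{ik}c_{ik}+a_k^2\,\psi_{m_k}(z_{ik},z)}{\Lambda_k}.$$

The affine function $\chi$ maps $[-1,1]$ into itself, and its slope satisfies $|\chi'|\le a_k^2/\Lambda_k$. Write $\frac34z-\chi(z)=\alpha_0+\alpha_1z$, so that $|\alpha_0|+|\alpha_1|\le2$. Then

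$$y_k=\chi(z_{jk})+\frac{\lambda_{jk}}{\Lambda_k+\lambda_{jk}}(\alpha_0+\alpha_1z_{jk}).\tag{10}$$

By (5), the mean of the first term is within $1/4$ of $c_{ik}$. Since $\Lambda_k+\lambda_{jk}\ge2a_k\sqrt{\lambda_{jk}}$, the second term has absolute value at most $\sqrt{\lambda_{jk}}/a_k$. Using (8), we obtain

$$\|\mathbb Ey-c_i\|_\infty\le\tfrac14+2\tau.\tag{11}$$

**Step 3.** The function $\omega(r)=\Lambda_k/(\Lambda_k+r)^2$ satisfies

$$\int_0^\lambda\omega=\frac\lambda{\Lambda_k+\lambda},\qquad\int_0^\infty\omega^2=\frac1{3\Lambda_k}.$$

Let $\zeta_k$ have the entries $\alpha_0\omega$, $\alpha_1\omega$ and $\chi'/a_k$ in the three components belonging to coordinate $k$, and zero elsewhere. Then (10) reads $y_k=\chi(0)+\langle\zeta_k,F_j\rangle$. The vectors $\zeta_k$ are orthogonal, do not depend on $j$, and satisfy

$$\|\zeta_k\|^2\le\frac4{3\Lambda_k}+\frac{a_k^2}{\Lambda_k^2}\le\frac4{\Lambda_k}.$$

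Set $Y=\sum_k\lambda_{ik}\theta_{ik}(y_k-\mathbb Ey_k)$. If $\nu\in E_i$ corresponds to $\xi$, then

$$\xi\cdot Y=\nu\cdot(y-\mathbb Ey)=\Big\langle\sum_k\nu_k\zeta_k,\ F_j-\bar F\Big\rangle.$$

Since $\Lambda_k\ge\lambda_{ik}$, we also have

$$\Big\|\sum_k\nu_k\zeta_k\Big\|^2\le4\sum_k\lambda_{ik}(\theta_{ik}\cdot\xi)^2=4\|\xi\|^2.$$

Thus (9) gives $\mathbb E\,\mathrm e^{\xi\cdot Y}\le\mathrm e^{\|\xi\|^2/\kappa}$ for all $\xi$.

Now use $(|r|-\tau)_+\le s^{-1}\mathrm e^{-s\tau}(\mathrm e^{sr}+\mathrm e^{-sr})$ with $s=\kappa\tau/2$. For each $k$,

$$\mathbb E\big(|\theta_{ik}\cdot Y|-\tau\big)_+\le\frac4{\kappa\tau}\mathrm e^{-\kappa\tau^2/4}\le\frac\tau{4N}.$$

By Markov's inequality, the sum in (6) is at most $\tau$ with probability at least $3/4$. On that event, (6) and (11) yield

$$\nu\cdot y(i,j)\ge\nu\cdot c_i-\big(\tfrac14+\tfrac\varepsilon2\big)\|\nu\|_1\qquad\text{for all }\nu\in E_i.\tag{12}$$

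**Step 4.** Draw $i$ and $j$ independently from $\mu$. With probability at least $1/2$, (12) holds for both $(i,j)$ and $(j,i)$. By (7), $\Pr(i=j)<1/2$. Hence both hold for some $i\ne j$.

Let $y=y(i,j)$ and $\eta=\varepsilon/4$. Every $y'\in B((1-\eta)y,\eta)$ lies in $\mathbf X$ and satisfies $\|y'-y\|_\infty<\varepsilon/2$. For each constraint of cell $i$, with normal $\nu$ and offset $b$, it follows that

$$\nu\cdot y'>\nu\cdot c_i-w\|\nu\|_1\ge b.$$

The last inequality holds because the cell contains $B(c_i,w)$. The same argument applies to cell $j$, so both cells contain $B((1-\eta)y,\eta)$. ∎

**Theorem IV.3.** Let $0<\varepsilon\le1/4$. In every dimension, each $(1/4+\varepsilon)$-feasible task with $N$ convex unsafe sets has a smooth safe funnel of width $\varepsilon/4$ and order at most

$$(4N)^{2^{15}N/\varepsilon^4}.$$

*Proof.* Lemmas II.3 and IV.2 give order at most $4(4N)^{16640N/\varepsilon^4}$. ∎

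**Corollary IV.4.** For every fixed $N\ge1$ and $w\in(0,1]$, the quantity $Q(n,N,w)$ is bounded in $n$ if and only if $w>1/4$. The same holds for $V(n,N,w)$.

*Proof.* Decreasing $w$ or increasing $N$ enlarges the class of tasks. Apply Theorem III.3 with $\varepsilon=0$, Theorem IV.3, and (2). ∎

### B. Dependence on the Number of Unsafe Sets

We next show that exponential growth in $N$ is unavoidable. The construction is a Gray-code counter of the kind familiar from Boolean reconfiguration [5]. Its analysis uses a lemma that is needed again in Section V.

For $\sigma\in(0,1)$, let $\mathrm{sat}_\sigma$ divide each coordinate by $\sigma$ and clip it to $[-1,1]$.

**Lemma IV.5.** Let $\mathcal G$ be a spanning tree of the edge graph of a cube $[-1,1]^d$. Suppose that its path from $v$ to $v'$ has $D$ edges in direction $1$. Let $x$ be a continuous curve such that $\mathrm{sat}_\sigma(x)$ runs from $v$ to $v'$ along edges of the cube and avoids the midpoints of all edges outside $\mathcal G$. Then $\mathrm{Var}(x_1)\ge2\sigma D$.

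*Proof.* Removing those midpoints leaves $\mathcal G$ with dangling half-edges. So $\mathrm{sat}_\sigma(x)$ visits the vertices of the tree path in order, and its first coordinate has variation at least $2D$. That coordinate is a $(1/\sigma)$-Lipschitz function of $x_1$. ∎

**Theorem IV.6.** If $0<w<1/2$, $d\ge1$, $n\ge2d$ and $N\ge4d$, then $V(n,N,w)\ge(1-2w)2^d$.

*Proof.* Use coordinates $x_1,\dots,x_d,s_1,\dots,s_d$, and put $\sigma=1-2w$. Call a coordinate *up* if it exceeds $\sigma$, *down* if it is below $-\sigma$, and *in transit* otherwise. The unsafe sets are the following closed boxes, of which there are at most $4d$:

1. $s_k$ is not down and $x_k$ is not down;
2. $s_k$ is not down and $s_{k-1}$ is not up, for $k\ge2$;
3. $x_k$ is in transit and $x_{k-1}$ is not up, for $k\ge2$;
4. $x_k$ is in transit and $s_{k-2}$ is not up, for $k\ge3$.

At a safe point with $x_k$ in transit and $k\ge2$, the coordinate $x_{k-1}$ is up and $x_1,\dots,x_{k-2}$ are down. This is the rule of the reflected Gray code. Its edges form a Hamiltonian path from $(-1,\dots,-1)$ to $(-1,\dots,-1,1)$ that contains all $2^{d-1}$ edges in direction $1$. Hence $\mathrm{sat}_\sigma(x_1,\dots,x_d)$ stays on this path.

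Let the initial state be the center of the corner $w$-box in which all coordinates are down. Let $\mathbf T$ be the closure of the corner $w$-box in which only $x_d$ is up. Lemma IV.5 gives the claimed variation.

For feasibility, move a $w$-box from corner to corner following the Gray code. To flip $x_k$, first raise $s_1,\dots,s_{k-2}$ in that order, then flip $x_k$, and then lower them in reverse order. Each resting coordinate is up throughout the box or down throughout it, and none of these moves meets the sets 1–4. ∎

**Remark IV.7.** The range of widths cannot be extended past $1/2$. For $w>1/2$, every $w$-box in $\mathbf X$ contains the origin, so Lemma II.3 gives $Q(n,N,w)\le2$.

## V. An Ellipsoidal Example

The obstacle of Theorem III.2 is given by exponentially many inequalities. When thin funnels are allowed, a single quadratic inequality already produces the largest possible order of growth. We first build a spanning tree of the cube with a long path. We then perturb a ball so that it blocks exactly the other edges.

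Regard $\{0,1\}^k$ as a subset of $\{0,1\}^{k+1}$ by appending a zero, and let $e_k$ be the $k$th unit vector. Define

$$j_1=e_1,\quad r_1=0,\quad j_{k+1}=r_k+e_{k+1},\quad r_{2k}=j_k,\quad r_{2k+1}=j_k+e_{k+1}.$$

Let $\mathcal G_1$ be a single edge. Form $\mathcal G_{k+1}$ by joining $\mathcal G_k$ to $\mathcal G_k+e_{k+1}$ with the edge from $j_k$ to $j_k+e_{k+1}$. Then $\mathcal G_k$ is a spanning tree of $\{0,1\}^k$.

**Lemma V.1.** Let $n\ge2$. The path from $0$ to $j_n$ in $\mathcal G_n$ has at least $2^{n-3}$ edges in direction $1$. Moreover, there are a polynomial $W_n$ of degree at most two and numbers $h_1,\dots,h_n$ with the following property. At the midpoint of any edge in direction $i$, we have $W_n<h_i$ if the edge lies in $\mathcal G_n$, and $W_n>h_i$ otherwise.

*Proof.* Let $\Delta(v,v')$ count the edges in direction $1$ on the tree path between $v$ and $v'$, and put $D_k=\Delta(0,j_k)$. Then $D_2=2$. For $k\ge2$, we have $\Delta(0,r_k)=D_{\lfloor k/2\rfloor}\le2^{\lfloor k/2\rfloor-1}$. The triangle inequality gives

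$$D_{k+1}=D_k+\Delta(j_k,r_k)\ge2D_k-2^{\lfloor k/2\rfloor-1}.$$

Therefore

$$2^{-n}D_n\ge\frac12-\sum_{k\ge2}2^{\lfloor k/2\rfloor-k-2}=\frac18.$$

Next, let $S_k=\{j_k,r_k,r_{k+1},\dots,r_{2k-1}\}\subset\{0,1\}^k$. The set $S_{k+1}$ contains both lifts of $j_k$, the upper lift of $r_k$, and the lower lift of every other point of $S_k$. Each $S_k$ is affinely independent. Indeed, by induction and projection, a dependence on $S_{k+1}$ could involve only the two distinct lifts of $j_k$.

We construct $W_k$ inductively, with the additional property that it vanishes on $S_k$ and is positive at all other vertices. Start with $W_1=0$ and $h_1=1$. By affine independence, there are affine functions $A_0,A_1$ on $\mathbb R^k$ such that $(A_0,A_1)$ equals $(0,0)$ at $j_k$, $(1,0)$ at $r_k$, and $(0,1)$ on the rest of $S_k$. Put

$$W_{k+1}(y,s)=W_k(y)+\delta\big((1-s)A_0(y)+sA_1(y)\big),\qquad h_{k+1}=\delta/4.$$

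For small $\delta>0$, the strict inequalities in the old directions persist, and $W_{k+1}$ has the required zeros and signs at the vertices. At a new midpoint $(y,1/2)$, its value is $0$ if $y=j_k$, is $\delta/2$ if $y\in S_k\setminus\{j_k\}$, and exceeds $\delta/2$ if $y\notin S_k$. This completes the induction. ∎

Identify $[0,1]^n$ with $\mathbf X$ by the coordinatewise map $y\mapsto2y-1$, and define

$$P(x)=W_n(x)-\sum_ih_i(1-x_i^2),\qquad K_\delta=\{x\in\mathbb R^n:\|x\|^2-\delta P(x)\le n-1\}.$$

The polynomial $P$ is negative at the midpoints of tree edges and positive at all other edge midpoints. For small $\delta>0$, the set $K_\delta$ is an ellipsoid. As $\delta\to0$, it converges to the ball of radius $\sqrt{n-1}$ about the origin.

**Theorem V.2.** Let $n\ge2$. For every sufficiently small $\delta>0$, there is a task with $\mathbf U=K_\delta\cap\mathbf X$ that is $w$-feasible for some $w>0$ and whose safe trajectories all satisfy

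$$\mathrm{Var}(x_1)\ge2^{n-3}.$$

Conversely, $Q(n,1,w)\le2^{n+1}$ for every $w\in(0,1]$.

*Proof.* On an edge in direction $i$, membership in $K_\delta$ reads $x_i^2\le\delta P(x)$. On a tree edge, this fails near the midpoint because $P<0$ there, and it fails elsewhere when $\delta$ is small. So the tree has positive distance from $K_\delta$.

Let $v,v'$ be the vertices of $\mathbf X$ corresponding to $0,j_n$. For small $w\le1/4$, the boxes $B((1-w)y,w)$ with $y$ on the tree avoid $K_\delta$. Hence the task with $x_0=(1-w)v$ and $\mathbf T=\overline{B((1-w)v',w)}$ is $w$-feasible.

Every $x\in\mathbf X\setminus K_\delta$ satisfies

$$\|x\|^2>n-1-\delta\max_{\mathbf X}|P|.\tag{13}$$

For small $\delta$, at most one coordinate of $x$ therefore has absolute value below $1/2$. Thus $\mathrm{sat}_{1/2}(x)$ lies on an edge.

Suppose that $\mathrm{sat}_{1/2}(x)$ is the midpoint $p$ of an edge. Then one coordinate of $x$ vanishes, so $\|x\|^2\le n-1$, and $x\notin K_\delta$ forces $P(x)<0$. Also, (13) gives $\|x-p\|_1\le\delta\max_{\mathbf X}|P|$. For small $\delta$, continuity excludes $P(p)>0$, so the edge belongs to the tree. Lemmas IV.5 and V.1 now give the lower bound.

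Finally, every $(1,w)$-cell contains a vertex of $\mathbf X$, namely a maximizer of its linear constraint. Lemma II.3 with $M=2^n$ gives the upper bound. ∎

## VI. Conclusion

We studied how many circumvent functions are needed for RAS tasks in a box with a fixed number of convex unsafe sets. The existence of a safe funnel of width $w$ guarantees a number independent of the dimension exactly when $w>1/4$. Below this width, one convex obstacle can force exponentially long trajectories for every controller. For arbitrarily thin passages, a nearly spherical ellipsoid attains the worst-case order $2^n$.

Several quantitative gaps remain. The exponents in Theorems IV.3 and IV.6 differ by a factor of order $\log N$. For one obstacle, the order at $w=1/4$ lies between $\sqrt n$ and $n$, and the exact exponential rate below $1/4$ is undetermined. We also do not know the width threshold when the obstacles are restricted to ellipsoids.
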